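\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Hk}{\mathcal H^k}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Volume Growth and Wavelet Localization Force\\ Uniform Rectifiability of Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the localization theory of graph wavelets. Take any finite weighted graph whose vertex set has diameter at most one in $\R^K$ and whose edges have length at most $\eps$. Call a vertex \emph{localized in dimension $k$} if, at all scales from about $\eps$ to $1$, the Euclidean balls around it have volume of order $r^k$ and its wavelets (or its return probabilities) obey the $k$-dimensional upper bound. Nothing is assumed about the other vertices. If $k$ is not an integer, the localized vertices carry a share of the volume that tends to zero with $\eps$. If $k$ is an integer then, up to an arbitrarily small share of the volume, they lie within $25\eps$ of a uniformly rectifiable set. They then also lie that close to a single bi-Lipschitz image of $\R^k$, once the ambient dimension is raised to $2k+1$ if necessary. The constants depend on $K$, but not on $\eps$ or on the number of vertices. For $\eps$-graphs on samples from a compactly supported Ahlfors regular distribution, with degrees growing faster than $\log n$, wavelet localization is equivalent to a Faber--Krahn inequality. We show that this inequality implies uniform rectifiability of the support, with no Poincar\'e inequality required.
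\end{abstract}

\section{Introduction}

This paper determines how much geometry is needed for graph wavelets to be localized. The question comes from high-dimensional data analysis. There one joins nearby sample points in $\R^K$ and uses the Laplacian of the resulting graph as a substitute for the unknown geometry of the data \cite{BN03}. The usual justification is the manifold hypothesis, which places the sample on a submanifold of dimension $k\ll K$.

Under this hypothesis, G\"obel and Blanchard \cite{GB19} proved a volume doubling condition and a local Poincar\'e inequality for random $\eps$-graphs. Their goal was to obtain heat kernel bounds and then, following \cite{CKP12}, the spatial localization of the wavelet frame built in \cite{GBL18}. Heat kernel bounds for samples from manifolds have since been established in \cite{RR24,GTG26}. G\"obel and Blanchard also argued that such measure-metric properties are more robust than spectral convergence. The abstract theory indeed makes no reference to manifolds, and it covers spaces of non-integer dimension \cite{Laa00}. One may therefore hope that localized wavelets remain available for data that have $k$-dimensional volume growth but are far from any $k$-dimensional surface.

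Our main result, Theorem~\ref{thm:main}, shows that for Euclidean data this hope fails. It concerns one finite graph, with arbitrary weights on short edges and no sampling model. Consider the vertices at which the volume growth and the wavelet norms are both $k$-dimensional. Either these vertices are negligible, or $k$ is an integer and almost all of them lie near a Lipschitz $k$-dimensional manifold, with constants independent of the size of the graph. A Lipschitz form of the manifold hypothesis is thus a consequence of localization.

For samples from an Ahlfors regular distribution we obtain a full description. Localization holds exactly when the distribution satisfies a Faber--Krahn inequality (Theorem~\ref{thm:random}). This inequality forces the support to be uniformly rectifiable (Theorem~\ref{thm:FK}). Conversely, every compact uniformly rectifiable set is contained in such a support (Proposition~\ref{prop:sharp}).

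The closest earlier results belong to geometric measure theory. By work of Cheeger \cite{Che99} and De Philippis, Marchese and Rindler \cite{DMR17}, an Ahlfors regular subset of $\R^K$ with a Poincar\'e inequality is rectifiable. Azzam \cite{Azz21} proved that it is uniformly rectifiable if $k\ge2$ is an integer and the $(1,k)$-Poincar\'e inequality holds. Hyde, Villa and Violo \cite{HVV26} showed that every bounded uniformly rectifiable set lies in a regular set with a Poincar\'e inequality. Azzam's proof uses the rich families of curves that the Poincar\'e inequality supplies. We go beyond his theorem in three respects.
\begin{itemize}
\item We use only an upper bound on the spectral kernel, which does not even imply connectedness.
\item We impose our hypotheses only at the points under study. Elsewhere the measure is arbitrary.
\item The conclusion holds for a single finite graph.
\end{itemize}

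The main new tool is a dichotomy valid for every finite measure (Proposition~\ref{prop:dich}). In all doubling balls outside a Carleson family, either a given linear function can be approximated at almost no cost in energy, or the measure is almost invariant in a direction along which that function increases. This quantifies the infinitesimal fact that tangent measures are invariant along the tangent space of a measure \cite{FM99}. Its proof combines layers of bad cubes, as in \cite{NTV14a}, with a pigeonhole argument for monotone energies, a device familiar from homogenization \cite{AS16}. We conclude with a criterion of David and Semmes, after completing the set by flat discs in the manner of \cite{Paj97,NTV14b}.

Section~\ref{sec:results} contains the setting and the results, and Section~\ref{sec:prelim} collects preliminaries. Theorems~\ref{thm:main} and~\ref{thm:FK} are proved in Section~\ref{sec:rect}. Theorem~\ref{thm:random} and Proposition~\ref{prop:sharp} are proved in Section~\ref{sec:loc}.

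\section{Main results}\label{sec:results}

\subsection{Setting, basic notations and goals}

We write $B(x,r)$ for the closed Euclidean ball and $\Hk$ for Hausdorff measure.

A \emph{graph of range $\eps$} consists of a finite set $V\subset\R^K$ with $\diam V\le1$ and weights $a_{xy}=a_{yx}\ge0$ that vanish when $|x-y|>\eps$. We require $\deg(x):=\sum_y a_{xy}>0$, so isolated vertices are discarded. The unweighted $\eps$-graph is the case $a_{xy}=\mathbf 1\{0<|x-y|\le\eps\}$. The degree volume measure is
\[
\eta(x)=\frac{\deg(x)}{\vol V},\qquad \vol V=\sum_y\deg(y).
\]
Norms of functions on $V$ are taken with respect to $\eta$, and $d_{SP}$ is the shortest-path distance, counted in edges.

Let $A=(a_{xy})$, let $D$ be the diagonal matrix of degrees, and put
\[
\Pi=D^{-1}A,\qquad L=I-\Pi,\qquad L'=D^{1/2}LD^{-1/2}.
\]
Let $(\phi_j)$ be an orthonormal basis of $L^2(\eta)$ with $L\phi_j=\lambda_j\phi_j$ and $\lambda_j\in[0,2]$. The rescaled energy is
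\[
\En(v)=\eps^{-2}\langle v,Lv\rangle=\frac1{2\eps^2\vol V}\sum_{x,y}a_{xy}\,(v(x)-v(y))^2 .
\]

Fix smooth functions $g_0,g:[0,\infty)\to[0,1]$, supported in $[0,4]$ and $[1/4,4]$ respectively. Put $g_\ell=g(4^{-\ell}\,\cdot)$ for $\ell\ge1$, and assume $\sum_{\ell\ge0}g_\ell^2=1$. The graph wavelets $\psi_{\ell,x}$ are the columns of the matrices
\[
\Psi_\ell=g_\ell(\eps^{-2}L').
\]
They form a Parseval frame, as in \cite{GBL18}, and $\psi_{\ell,x}$ has spatial scale $2^{-\ell}$. Its squared Euclidean norm is
\begin{equation}\label{eq:norm}
|\psi_{\ell,x}|^2=\eta(x)\sum_j g_\ell(\lambda_j/\eps^2)^2\phi_j(x)^2\ \le\ \Psi_\ell(x,x).
\end{equation}

\begin{definition}[localized vertex]
Let $k>0$ be real and $C_0\ge1$. A vertex $x$ is \emph{$(k,C_0)$-localized} if
\begin{equation}\tag{V}
C_0^{-1}r^k\le\eta(B(x,r))\le C_0r^k\qquad(\eps\le r\le1),
\end{equation}
and at least one of the following two conditions holds:
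\begin{align}
|\psi_{\ell,x}|^2&\le C_0\,\eta(x)\,2^{k\ell}&&(\ell\ge0,\ 2^{-\ell}\ge3\eps),\tag{W}\\
\Pi^{2m}(x,x)&\le C_0\,\eta(x)\,(\eps\sqrt m)^{-k}&&(1\le m\le\eps^{-2}).\tag{H}
\end{align}
\end{definition}

By \eqref{eq:norm}, condition (W) follows from the diagonal part of the usual localization estimate, which is \eqref{eq:loc} below. Condition (H) is the diagonal part of the Gaussian heat kernel bound.

\begin{definition}[regularity and uniform rectifiability]
A closed set $E$ is \emph{$k$-regular} if $C^{-1}r^k\le\Hk(E\cap B(x,r))\le Cr^k$ for all $x\in E$ and $0<r\le\diam E$. For integer $k$, such a set is \emph{uniformly $k$-rectifiable} if for all such $x,r$ there is a $C$-Lipschitz map from the ball of radius $r$ in $\R^k$ whose image meets $E\cap B(x,r)$ in $\Hk$-measure at least $r^k/C$. We call $C$ the constant of $E$.

A probability measure $\mu$ is \emph{$k$-regular} if $\diam\supp\mu\le1$ and $C^{-1}r^k\le\mu(B(x,r))\le Cr^k$ for all $x\in\supp\mu$ and $0<r\le1$.
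\end{definition}

The support of a $k$-regular measure is a $k$-regular set.

\begin{definition}[Faber--Krahn inequality]
Let $1\le p<\infty$. A $k$-regular measure $\mu$ satisfies $(\mathrm{FK}_p)$ if there is $C_1$ such that, for all $f\in C^1(\R^K)$ and $0<r\le1$,
\[
\mu(\{f\ne0\})\le r^k/C_1\quad\Longrightarrow\quad\int|f|^p\,d\mu\le C_1r^p\int|\nabla f|^p\,d\mu .
\]
\end{definition}

A weak $(1,p)$-Poincar\'e inequality implies $(\mathrm{FK}_p)$. Indeed, it improves to a $(p,p)$-inequality \cite{HK00}, which one sums over a cover by balls of radius $r$. In particular, $(\mathrm{FK}_2)$ holds in the setting of \cite{GB19}. Unlike the Poincar\'e inequality, $(\mathrm{FK}_p)$ is preserved by finite mixtures. It therefore also holds on finite unions of compact $k$-dimensional submanifolds, however they meet.

\subsection{Asymptotics}

Only Theorem~\ref{thm:random} involves randomness. There $X_1,X_2,\dots$ are independent with a $k$-regular law $\mu$, and we consider the unweighted $\eps$-graph on $X_1,\dots,X_n$. We use the standard asymptotics of \cite{GB19}:
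\begin{equation}\label{eq:asym}
\eps=\eps(n)\to0,\qquad n\eps^k/\log n\to\infty .
\end{equation}

\subsection{Main results}

For integer $k$ put $K^*=\max(K,2k+1)$, and regard $\R^K$ as a subspace of $\R^{K^*}$.

\begin{theorem}[localization forces rectifiability]\label{thm:main}
Let $0<k\le K$, $C_0\ge1$ and $\gamma\in(0,1)$. There is $C=C(K,k,C_0,\gamma)$ with the following property. Consider any graph of range $\eps\le1/12$, and let $V_*$ be the set of its $(k,C_0)$-localized vertices.
\begin{enumerate}
\item[(i)] If $k$ is not an integer, then $\eta(V_*)\le\gamma+C/\log(1/\eps)$.
\item[(ii)] If $k$ is an integer, there are a uniformly $k$-rectifiable set $\Sigma\subset\R^K$ with constant $C$, and a $C$-bi-Lipschitz image $\Gamma\subset\R^{K^*}$ of $\R^k$, such that
\[
\eta\big(\{x\in V_*:\ \dist(x,\Sigma)>25\eps\ \text{ or }\ \dist(x,\Gamma)>25\eps\}\big)\le\gamma .
\]
\item[(iii)] If $k$ is an integer and $V_*=V$, then $\Sigma$ can be chosen within Hausdorff distance $25\eps$ of $V$.
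\end{enumerate}
\end{theorem}

The same argument gives a statement about measures. For compact sets it contains Azzam's theorem.

\begin{theorem}[Faber--Krahn implies uniform rectifiability]\label{thm:FK}
Let $k>0$ be real, and let $\mu$ be a $k$-regular measure on $\R^K$ that satisfies $(\mathrm{FK}_p)$ for some $p\in[1,\infty)$. Then $k$ is an integer and $\supp\mu$ is uniformly $k$-rectifiable. Its constant depends only on $K$, $k$, $p$, $C_1$ and the regularity constant of $\mu$.
\end{theorem}

We next identify the regular distributions for which the program of \cite{GB19} succeeds.

\begin{theorem}[localization on random graphs]\label{thm:random}
Let $\mu$ be $k$-regular and assume \eqref{eq:asym}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ satisfies $(\mathrm{FK}_2)$.
\item[(b)] For each $N\ge1$ there is a constant $C_N$ such that, almost surely for all large $n$,
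\begin{equation}\label{eq:loc}
|\Psi_\ell(x,y)|\le\frac{C_N\,2^{k\ell}}{n}\,\big(1+2^\ell\eps\,d_{SP}(x,y)\big)^{-N}
\end{equation}
for all vertices $x,y$ and all $\ell\ge0$ with $2^{-\ell}\ge3\eps$.
\item[(c)] For some $C_0$, with positive probability there are infinitely many $n$ for which all vertices are $(k,C_0)$-localized.
\end{enumerate}
If they hold, then $k$ is an integer and $\supp\mu$ is uniformly $k$-rectifiable.
\end{theorem}

Finally, uniform rectifiability is the right conclusion.

\begin{proposition}[sharpness]\label{prop:sharp}
Let $M\subset\R^K$ be compact and uniformly $k$-rectifiable. Then a dilate of $M\times\{0\}$ is contained in the support of a $k$-regular measure on $\R^{K+1}$ that satisfies $(\mathrm{FK}_2)$.
\end{proposition}

\subsection{Application: Certifying the manifold hypothesis}

Conditions (V) and (H) can be checked vertex by vertex, by counting degrees and taking powers of $\Pi$. Suppose that a share $\alpha$ of the volume passes this check for an integer $k$. By Theorem~\ref{thm:main}, a share at least $\alpha-\gamma$ then lies near a Lipschitz $k$-manifold. No manifold has to be fitted, in contrast with the test of \cite{FMN16}, which concerns manifolds of bounded reach. Outliers and strata of other dimensions are allowed, since the theorem ignores the vertices that fail the check.

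The theorem is also an obstruction. If the volume growth has a non-integer exponent, then no choice of weights on edges of length at most $\eps$ gives localized wavelets on a fixed share of the volume as $\eps\to0$.

There are two limitations. Our constants depend on the ambient dimension, and they are not explicit because one step uses compactness. We also do not claim that the logarithmic rate in part (i) is optimal.

\section{Preliminaries: On rectifiability, counting points and spectral bounds}\label{sec:prelim}

Below, $C$ and $c$ denote positive constants that depend only on the parameters of the statement being proved. We write $a\asymp b$ if $ca\le b\le Ca$.

\subsection{Results of David and Semmes}

Two sets are \emph{$t$-close in a ball $B$} if every point of either set that lies in $B$ is within distance $t$ of the other set. Let $E$ be $k$-regular. A set $\mathcal R\subset E\times(0,\diam E]$ is \emph{Carleson} if
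\[
\int_{E\cap B(w_0,R)}\int_0^R\mathbf 1_{\mathcal R}(w,r)\,\frac{dr}r\,d\Hk(w)\le CR^k\qquad(w_0\in E,\ R>0).
\]

\begin{theorem}[David--Semmes]\label{thm:DS}
Let $0<k<K$ be integers and let $E\subset\R^K$ be $k$-regular.
\begin{enumerate}
\item[(1)] \cite[Proposition II.3.18]{DS93} Suppose that for each $\beta>0$ the pairs $(w,r)$ for which $E$ is not $\beta r$-close in $B(w,r)$ to a union of $k$-planes form a Carleson set. Then $E$ is uniformly rectifiable.
\item[(2)] \cite[condition (C5)]{DS91} If $E$ is uniformly rectifiable and $\gamma>0$, there is $C$ such that for each $w\in E$ and $R>0$ some $C$-bi-Lipschitz image $\Gamma\subset\R^{K^*}$ of $\R^k$ satisfies $\Hk(E\cap B(w,R)\setminus\Gamma)\le\gamma R^k$.
\item[(3)] \cite[condition (C7)]{DS91} If $E$ is uniformly rectifiable, there are an $A_1$ weight $\omega$ on $\R^k$ and a continuous map $z\in W^{1,1}_{\rm loc}(\R^k;\R^{K+1})$ whose image contains $E$, such that
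\[
|\nabla z|\le C\omega^{1/k},\qquad \omega\big(z^{-1}(B(y,r))\big)\le Cr^k,\qquad \diam z(I)\le C\omega(I)^{1/k}
\]
for all balls $B(y,r)$ and all cubes $I\subset\R^k$.
\end{enumerate}
The constants in the conclusions depend only on the dimensions and on the constants in the hypotheses.
\end{theorem}

These results are often stated for unbounded sets. For a set of diameter comparable to one, adjoin a $k$-plane at distance one; this preserves the hypotheses. For $k=K$ the conclusions are trivial.

\subsection{Consequences of the Faber--Krahn inequality}

\begin{lemma}\label{lem:nash}
For a $k$-regular measure, $(\mathrm{FK}_p)$ implies $(\mathrm{FK}_q)$ for $q>p$. Moreover, $(\mathrm{FK}_2)$ implies the Nash inequality
\begin{equation}\label{eq:nash}
\int f^2d\mu\le C\Big(r^2\int|\nabla f|^2d\mu+r^{-k}\Big(\int|f|\,d\mu\Big)^2\Big)\qquad(f\in C^1,\ 0<r\le1).
\end{equation}
\end{lemma}

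\begin{proof}
For the first claim, apply $(\mathrm{FK}_p)$ to $|f|^{q/p}$ and use H\"older's inequality.

For the second, put $s=C_1r^{-k}\int|f|\,d\mu$, which we may assume positive. Choose $\theta\in C^1(\R)$ vanishing on $[-s,s]$, with $|\theta'|\le1$ and $|\theta(t)|\ge|t|-2s$. Markov's inequality gives $\mu(\{\theta(f)\ne0\})\le r^k/C_1$, so $(\mathrm{FK}_2)$ applies to $\theta(f)$. Now integrate $f^2\le4\theta(f)^2+4s|f|$.
\end{proof}

\subsection{On counting points}

\begin{lemma}\label{lem:count}
Let $\mu$ be $k$-regular, assume \eqref{eq:asym}, and let $\mu_n$ be the empirical measure. Almost surely for all large $n$,
\[
\mu_n(B(z,r))\asymp r^k\qquad(z\in\supp\mu,\ \eps/8\le r\le1).
\]
Consequently $\deg(x)\asymp n\eps^k$ and $\eta(x)\asymp1/n$, and (V) holds at every vertex with a constant depending only on $\mu$.
\end{lemma}

\begin{proof}
Cover $\supp\mu$ by the balls of radius $\eps/16$ around a maximal $\eps/16$-separated subset. These balls have bounded overlap, and there are at most $C\eps^{-k}$ of them. By Chernoff's inequality, each has $\mu_n$-measure between half and twice its $\mu$-measure, except on an event of total probability at most $C\eps^{-k}e^{-cn\eps^k}$. This is summable in $n$.

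For the upper bound, sum over the covering balls that meet $B(z,r)$. For the lower bound, sum over those that meet $B(z,r/2)$ if $r\ge\eps/4$, and otherwise use one that contains $z$.
\end{proof}

\subsection{From localized vertices to a functional inequality}

\begin{lemma}\label{lem:graph}
In the setting of Theorem~\ref{thm:main}, for all $v:V\to\R$ and $6\eps\le r\le1$,
\[
\sum_{x\in V_*}v(x)^2\eta(x)\le 2r^2\En(v)+Cr^{-k}\,\eta\big(V_*\cap\{v\ne0\}\big)\,\|v\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $S_r(x)=\sum_{\lambda_j\le\eps^2/r^2}\phi_j(x)^2$. We claim that $S_r(x)\le Cr^{-k}$ for $x\in V_*$.

Under (W), choose $\ell$ with $r/2<2^{-\ell}\le r$. Then $\sum_{i\le\ell}g_i^2=1$ on $[0,r^{-2}]$, and the claim follows by summing \eqref{eq:norm} over $i\le\ell$. Under (H), take $m=\lfloor r^2/\eps^2\rfloor$ and use
\[
\frac{\Pi^{2m}(x,x)}{\eta(x)}=\sum_j(1-\lambda_j)^{2m}\phi_j(x)^2\ge cS_r(x).
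\]

Let $P$ be the projection onto the eigenvectors with $\lambda_j\le\eps^2/r^2$. Then $|Pv(x)|^2\le S_r(x)\|v\|_2^2$ and $\|v-Pv\|_2^2\le r^2\En(v)$. Integrate $v^2\le2(Pv)^2+2(v-Pv)^2$ over $V_*\cap\{v\ne0\}$.
\end{proof}

\section{Proofs of the rectifiability results}\label{sec:rect}

\subsection{A general theorem}

Theorems~\ref{thm:main} and~\ref{thm:FK} both follow from one statement about a pair of measures $\mu_0\le\mu$. The energy is computed with $\mu$, while the hypotheses and conclusions concern only the part $\mu_0$.

\begin{theorem}\label{thm:general}
Let $0<k\le K$, $p\in[2,\infty)$, $C_0\ge1$, $\gamma\in(0,1)$ and $0<\eps\le1/2$. Let $\mu$ be a probability measure on $\R^K$, and let $\mu_0\le\mu$ be a measure whose support $Z$ has diameter at most $2$. Assume that for all $r\in[\eps,1]$, $x\in Z$ and $f\in C^1_c(\R^K)$,
\begin{gather}
C_0^{-1}r^k\le\mu(B(x,r))\le C_0r^k,\tag{R}\\
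\int|f|^p\,d\mu_0\le C_0\Big(r^p\int|\nabla f|^p\,d\mu+r^{-k}\mu_0(\Omega_f)\int|f|^p\,d\mu\Big),\tag{S}
\end{gather}
where $\Omega_f$ is the closed $\eps$-neighborhood of $\{f\ne0\}$. Then the following hold with $C=C(K,k,p,C_0,\gamma)$.
\begin{enumerate}
\item[(i)] If $k$ is not an integer, then $\mu_0(Z)\le\gamma+C/\log(1/\eps)$.
\item[(ii)] If $k$ is an integer, there are $\Sigma$ and $\Gamma$ as in Theorem~\ref{thm:main} such that all points of $Z$ outside a set of $\mu_0$-measure at most $\gamma$ lie within $4\eps$ of both.
\item[(iii)] If $k$ is an integer and $\mu_0=\mu$, then $\Sigma$ can be chosen within Hausdorff distance $3\eps$ of $Z$.
\end{enumerate}
\end{theorem}

The upper bound in (R) also holds for $r>1$, since $\mu$ is a probability measure.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathsf u_x$ be the uniform probability measure on the $K$-dimensional ball $B(x,\eps)$, and set
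\[
\mu=\sum_{x\in V}\eta(x)\mathsf u_x,\qquad\mu_0=\sum_{x\in V_*}\eta(x)\mathsf u_x .
\]
We check the hypotheses of Theorem~\ref{thm:general} with $p=2$ and with $6\eps$ in place of $\eps$. If $x\in V_*$ and $|z-x|\le\eps$, then
\[
\eta(B(x,r-2\eps))\le\mu(B(z,r))\le\eta(B(x,r+2\eps)),
\]
which gives (R).

Given $f$, put $v(x)=\int f\,d\mathsf u_x$. If $a_{xy}>0$, the balls $B(x,\eps)$ and $B(y,\eps)$ contain a common ball of radius $\eps/2$. The Euclidean Poincar\'e inequality then gives
\[
(v(x)-v(y))^2\le C\eps^2\int|\nabla f|^2\,d(\mathsf u_x+\mathsf u_y).
\]
Hence $\En(v)\le C\int|\nabla f|^2d\mu$. The same inequality and Jensen's inequality give
\[
\int f^2d\mu_0\le\sum_{x\in V_*}v(x)^2\eta(x)+C\eps^2\int|\nabla f|^2d\mu,\qquad\|v\|_2^2\le\int f^2d\mu .
\]
If $v(x)\ne0$, then $B(x,\eps)\subset\Omega_f$, so $\eta(V_*\cap\{v\ne0\})\le\mu_0(\Omega_f)$. Thus Lemma~\ref{lem:graph} yields (S).

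Part (i) is now immediate. For (ii), a vertex $x\in V_*$ that is farther than $25\eps$ from $\Sigma$ or $\Gamma$ has its whole ball $B(x,\eps)$ in the exceptional set. Such vertices therefore have total $\eta$-measure at most $\gamma$. For (iii), note that $V_*=V$ gives $\mu_0=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FK}]
By Lemma~\ref{lem:nash} we may assume $p\ge2$. Take $\mu_0=\mu$ and $Z=\supp\mu$. Then (S) holds for every $\eps$: it follows from $(\mathrm{FK}_p)$ if $\mu(\{f\ne0\})\le r^k/C_1$, and it is trivial otherwise. Letting $\eps\to0$ in (i), with $\gamma=1/2$, shows that $k$ is an integer. Part (iii) provides sets $\Sigma_\eps$ that converge to $Z$ and are uniformly rectifiable with a fixed constant.

Fix $x\in Z$ and $r\le\diam Z$. For small $\eps$ there is a $C$-Lipschitz map $h_\eps$ on the ball of radius $r$ in $\R^k$ whose image meets $\Sigma_\eps\cap B(x,r)$ in measure at least $cr^k$. Along a subsequence, $h_\eps\to h$ uniformly and $\Hk|_{\Sigma_\eps}\to\nu$ weakly. The measure $\nu$ is supported on $Z$ and gives mass at most $Cs^k$ to balls of radius $s$, so $\nu\le C\Hk|_Z$. Every neighborhood of the compact set $B(x,r)\cap\operatorname{im}h$ eventually contains $B(x,r)\cap\operatorname{im}h_\eps$. Hence that compact set has $\nu$-measure at least $cr^k$, as required.
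\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first state the dichotomy. Let $\mu$ be a finite measure, let $B=B(x,r)$, and let $e,\sigma$ be unit vectors.
\begin{itemize}
\item $e$ is \emph{$\delta$-soft in $B$} if some $u\in C^1(\R^K)$ satisfies
\[
|u(y)-e\cdot y|\le\delta r\quad\text{on }B,\qquad\int_B|\nabla u|^p\,d\mu\le\delta^p\mu(B).
\]
\item $\sigma$ is \emph{$\tau$-invariant in $B$} if $|\int\sigma\cdot\nabla\varphi\,d\mu|\le\tau\mu(B)$ for every $\varphi\in C^2(\R^K)$ supported in $B$ with $\|\nabla^2\varphi\|_\infty\le1/r$. We call such $\varphi$ \emph{admissible}. They satisfy $|\nabla\varphi|\le1$ and $|\varphi|\le r$.
\item $B$ is \emph{$\Lambda$-doubling} if $0<\mu(B(x,24\sqrt K\,r))\le\Lambda\mu(B)$.
\end{itemize}
By the one-third trick, there are $2^K$ dyadic grids such that each ball $B=B(x,r)$ has a cube $Q(B)$ from one of them with
\[
B(x,2r)\subset Q(B),\qquad 4r\le\ell(Q(B))\le24r .
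\]
Here $\ell(Q)$ is the side length. Fix such a choice.

\begin{proposition}[dichotomy]\label{prop:dich}
Given $K$, $p\in[2,\infty)$, $\Lambda\ge1$ and $\delta\in(0,1)$, there is $a>0$ such that for each $\tau>0$ the following holds. Let $\mu$ be a finite measure on $\R^K$ and $e$ a unit vector. Call a $\Lambda$-doubling ball \emph{bad} if $e$ is not $\delta$-soft in it and no unit vector $\sigma$ with $\sigma\cdot e\ge a$ is $\tau$-invariant in it. Then the set of cubes $\mathcal B=\{Q(B):B\text{ bad}\}$ satisfies
\[
\sum_{Q\in\mathcal B,\ Q\subset U}\mu(Q)\le C(K,p,\Lambda,\delta,\tau)\,\mu(U)\qquad\text{for every Borel set }U.
\]
\end{proposition}

The proof is given in Section~\ref{sec:dich}. We now work under the hypotheses of Theorem~\ref{thm:general}.

\subsubsection*{Step 1: Removing points of low density}

Let $N_K$ be the overlap constant in Besicovitch's covering theorem. Put $\gamma_1=\gamma/(2C_0N_K)$ and
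\[
Z'=\{x\in Z:\ \mu_0(B(x,r))\ge\gamma_1r^k\ \text{ for all }r\in[\eps,1]\}.
\]
This set is compact, and it equals $Z$ if $\mu_0=\mu$. By (R), each point of $Z\setminus Z'$ is the center of a ball $B$ with $\mu_0(B)\le\gamma_1C_0\mu(B)$. Besicovitch's theorem gives
\begin{equation}\label{eq:besi}
\mu_0(Z\setminus Z')\le\gamma/2 .
\end{equation}
If $Z'$ is empty the theorem is trivial, so assume that it is not.

\subsubsection*{Step 2: Few directions are soft}

\begin{lemma}\label{lem:slab}
There is $\delta\in(0,1/2)$, depending only on $K,k,p,C_0,\gamma$, with the following property. If $x\in Z'$, $\eps/\delta\le r\le1$, and orthonormal vectors $e_1,\dots,e_q$ are all $\delta$-soft in $B(x,r)$, then $K-q\ge k$.
\end{lemma}

\begin{proof}
Suppose that $m:=K-q<k$. Let $u=(u_1,\dots,u_q)$ be the functions from the definition of softness. Choose $\chi$ supported in $B(x,r)$ and equal to one on $B(x,r/2)$, with $|\nabla\chi|\le4/r$. Fix $\zeta\in C^1_c((-1,1)^q)$ equal to one on $[-1/2,1/2]^q$. Both cutoffs take values in $[0,1]$. Put
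\[
f_j=\chi\cdot\zeta\Big(\frac u{\delta r}-j\Big),\qquad j\in\mathbb Z^q .
\]
Each point lies in the support of at most $2^q$ of these functions, and $\sum_j|f_j|^p\ge\chi^p$. By softness, (R) and the definition of $Z'$,
\[
\sum_j\int|f_j|^pd\mu_0\ge\gamma_1(r/2)^k,\qquad
\sum_j\int|f_j|^pd\mu\le Cr^k,\qquad
\sum_j\int|\nabla f_j|^pd\mu\le Cr^{k-p}.
\]

The set $\Omega_{f_j}$ lies in $B(x,2r)$, and there $|e_i\cdot y-\delta rj_i|\le3\delta r$ for $i=1,\dots,q$. It is therefore covered by $C\delta^{-m}$ balls of radius $\delta r$. By (R) each of these has $\mu_0$-measure at most $C(\delta r)^k$. Hence $\mu_0(\Omega_{f_j})\le C\delta^{k-m}r^k$.

Apply (S) to each $f_j$ at scale $\theta r$, where $\delta\le\theta\le1$, and sum over $j$. This gives
\[
\gamma_1\le C\big(\theta^p+\theta^{-k}\delta^{k-m}\big).
\]
Since $k-m\ge k+1-\lceil k\rceil>0$, this fails if we choose first $\theta$ and then $\delta$ small enough.
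\end{proof}

Fix this $\delta$. By (R), balls centered on $Z$ with radius in $[\eps,1]$ are $\Lambda$-doubling for $\Lambda=C_0^2(24\sqrt K)^k$. Let $a$ be given by Proposition~\ref{prop:dich} for $\Lambda$ and $\delta/2$. Fix a finite set $\mathcal N$ of unit vectors such that every unit vector is within $\min(\delta,a)/2$ of $\mathcal N$.

Let $A\ge2$. A pair $(x,r)$ with $x\in Z'$ and $A\eps\le r\le1$ is \emph{$A$-fine} if both of the following hold.
\begin{enumerate}
\item[(F1)] $\mu(\{y\in B(x,r):\dist(y,Z')>r/A\})\le r^k/A$.
\item[(F2)] For each $e\in\mathcal N$, either $e$ is $\delta/2$-soft in $B(x,r)$, or some unit vector $\sigma$ with $\sigma\cdot e\ge a$ is $(1/A)$-invariant in $B(x,r)$.
\end{enumerate}

\subsubsection*{Step 3: Fine pairs are flat}

\begin{lemma}\label{lem:flat}
For each $\beta\in(0,1/10]$ there is $A=A(K,k,p,C_0,\gamma,\beta)$ with the following property. If $(x,r)$ is $A$-fine, then $k$ is an integer, $Z'$ is $\beta r$-close in $B(x,r/2)$ to a union of $k$-planes, and every point of $Z\cap B(x,r/2)$ is within $\beta r$ of $Z'$.
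\end{lemma}

\begin{proof}
Suppose not. Take a sequence of counterexamples with the same parameters and with $A_i\to\infty$; the measures and $\eps$ may vary along it. Map $B(x_i,r_i)$ to the unit ball by translation and dilation, and divide the measure by $r_i^k$. Let $\mathbb B$ be the open unit ball. Along a subsequence, the rescaled measures converge weakly in $\mathbb B$ to a finite measure $\nu$. The rescaled sets $Z_i'\subset Z_i$ converge locally in Hausdorff distance to closed sets $H'\subset H$, with $0\in H'$.

Since $\eps_i/r_i\to0$, condition (R) gives
\begin{equation}\label{eq:nu}
\nu(B(z,s))\ge cs^k\qquad(z\in H\cap\mathbb B,\ s<1-|z|).
\end{equation}
By (F1), $\nu$ is concentrated on $H'$. Hence, within $\mathbb B$, we have $\supp\nu=H=H'$.

Let $W$ be the linear space of vectors $\sigma$ with $\sigma\cdot\nabla\nu=0$ as a distribution in $\mathbb B$, and let $m=\dim W$. Passing to a further subsequence, we may assume that for each $e\in\mathcal N$ the same alternative of (F2) holds for all $i$. The second alternative gives, in the limit, a unit vector $\sigma\in W$ with $\sigma\cdot e\ge a$.

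Let $e_1,\dots,e_{K-m}$ be an orthonormal basis of $W^\perp$, and choose $e_j'\in\mathcal N$ within $\min(\delta,a)/2$ of $e_j$. Every unit vector $\sigma\in W$ has $\sigma\cdot e_j'\le a/2$. So $e_j'$ is $\delta/2$-soft in $B(x_i,r_i)$ for all $i$. Adding the constant $(e_j-e_j')\cdot x_i$ to the corresponding function shows that $e_j$ is $\delta$-soft. For large $i$, Lemma~\ref{lem:slab} applies and gives $m\ge k$.

As $\mathbb B$ is convex, $\nu$ is invariant along $W$ inside $\mathbb B$. Thus
\[
H\cap\mathbb B=X\cap\mathbb B,\qquad\text{where }X=\bigcup_{z\in H\cap\mathbb B}(z+W).
\]
In particular $W\cap\mathbb B\subset H$. For small $s$ there are $cs^{-m}$ disjoint balls of radius $s$ in $\mathbb B$ centered on $W$. Since $\nu$ is finite, \eqref{eq:nu} forces $m\le k$.

Hence $k=m$ is an integer and $X$ is a union of $k$-planes. Both $Z_i$ and $Z_i'$ converge to $X$ in $\mathbb B$. So the conclusion of the lemma holds for large $i$, which is a contradiction.
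\end{proof}

\subsubsection*{Step 4: Most pairs are fine}

Let $\mathcal R_A$ be the set of $(w,r)\in\R^K\times[A\eps,1]$ for which some $x\in Z'\cap B(w,r)$ gives a pair $(x,r)$ that is not $A$-fine.

\begin{lemma}\label{lem:pack}
Let $\nu$ be a measure with $\nu(B(x,r))\le C_2r^k$ for all $x\in Z'$ and $r\ge\eps$. Then for every ball $B(w_0,R)$,
\[
\int_{B(w_0,R)}\int_0^R\mathbf 1_{\mathcal R_A}(w,r)\,\frac{dr}r\,d\nu(w)\le CR^k ,
\]
where $C$ may also depend on $A$ and $C_2$.
\end{lemma}

\begin{proof}
We estimate Borel supersets, so measurability plays no role. If the domain of integration meets $\mathcal R_A$, then $R\ge\eps$ and $Z'$ meets $B(w_0,2R)$. By (R), $\mu(B(w_0,CR))\le C'R^k$.

Suppose that (F2) fails at $(x,r)$ for some $e\in\mathcal N$. Then $Q=Q(B(x,r))$ belongs to the family $\mathcal B$ of Proposition~\ref{prop:dich}, taken with $e$, $\delta/2$ and $\tau=1/A$. Moreover $Q\subset B(w_0,CR)$ and $(w,r)\in Q\times[\ell(Q)/24,\ell(Q)/4]$. The measure of this product is at most $C\nu(Q)\le C\ell(Q)^k\le C\mu(Q)$. Summing over $Q$ and $e$ gives at most $CR^k$.

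Suppose that (F1) fails at $(x,r)$, and write $d(y)=\dist(y,Z')$. Then
\[
1\le Ar^{-k}\int\mathbf 1\{|y-w|\le2r,\ d(y)\le r<Ad(y)\}\,d\mu(y).
\]
For $r\ge\max(\eps,d(y))$ we have $\nu(B(y,2r))\le Cr^k$. By Fubini's theorem, these pairs contribute at most $CA\log A\cdot\mu(B(w_0,3R))\le CR^k$.
\end{proof}

We can now prove (i). If $k$ is not an integer, Lemma~\ref{lem:flat} gives an $A$ for which no pair is $A$-fine. Thus $Z'\times[A\eps,1]\subset\mathcal R_A$. Lemma~\ref{lem:pack}, with $\nu=\mu_0$ and $R=2$, gives $\mu_0(Z')\log(1/(A\eps))\le C$. Together with \eqref{eq:besi}, this proves (i) for $\eps\le A^{-2}$. For larger $\eps$ it is trivial after enlarging $C$.

\subsubsection*{Step 5: Construction of $\Sigma$}

From now on $k$ is an integer. Put
\[
\rho(y)=\eps+\tfrac1{10}\dist(y,Z').
\]
This function is $\frac1{10}$-Lipschitz and takes values in $[\eps,1]$ on $Z$. Let $Y\subset Z$ be a maximal set for which the balls $B(y,\rho(y))$ are disjoint. It is finite. By maximality and the Lipschitz bound, each $z\in Z$ has some $y\in Y$ with
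\begin{equation}\label{eq:cover}
|y-z|\le3\min(\rho(y),\rho(z)),\qquad\rho(y)\le\tfrac{11}9\rho(z).
\end{equation}
For $y\in Y$ let $D_y$ be a closed flat $k$-dimensional disc with center $y$ and radius $\rho(y)/2$. Define
\[
\Sigma=\bigcup_{y\in Y}D_y .
\]
Every point of $Z'$ is within $3\eps$ of $\Sigma$. If $\mu_0=\mu$, then $Z'=Z$ and $\rho=\eps$ on $Y$, so $\Sigma$ has the property in (iii). Also $\diam\Sigma\le3$, and by (R),
\begin{equation}\label{eq:disc}
\Hk(D_y)\asymp\mu(B(y,\rho(y)))\asymp\mu(B(y,3\rho(y))).
\end{equation}

We show that $\Sigma$ is $k$-regular. Let $w\in D_{y_0}$ and $\rho_0=\rho(y_0)$. Fix $x\in Z'$ with $|x-w|\le11\rho_0$.

\emph{Upper bound.} If $r\le\rho_0/2$, then $B(w,r)$ meets no disc other than $D_{y_0}$. If $r>\rho_0/2$ and $D_y$ meets $B(w,r)$, then $|y-y_0|\le\rho(y)/2+2r$, and the Lipschitz bound gives
\begin{equation}\label{eq:small}
\rho(y)\le3r .
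\end{equation}
The disjoint balls $B(y,\rho(y))$ of these discs therefore lie in $B(y_0,7r)$. By \eqref{eq:disc} and (R), $\Hk(\Sigma\cap B(w,r))\le Cr^k$.

\emph{Lower bound.} It suffices to treat $r\le1$. If $r\le100\rho_0$, the disc $D_{y_0}$ alone contributes $cr^k$. Otherwise put $r'=r/20\ge5\eps$. Each $z\in Z\cap B(x,r')$ has $\rho(z)\le r'/2$. So the disc $D_y$ provided by \eqref{eq:cover} lies in $B(x,3r')\subset B(w,r)$. Since $x\in Z'$,
\[
\gamma_1(r')^k\le\mu_0(B(x,r'))\le\sum_{D_y\subset B(w,r)}\mu(B(y,3\rho(y)))\le C\Hk(\Sigma\cap B(w,r)).
\]

\subsubsection*{Step 6: $\Sigma$ is uniformly rectifiable}

We verify the hypothesis of Theorem~\ref{thm:DS}(1). Fix $\beta\in(0,1/10]$, take $A$ from Lemma~\ref{lem:flat}, and put $A'=\max(A,11/\beta)$. Keep the notation $w,y_0,\rho_0,x$ of Step~5, and let $\partial D_y$ be the relative boundary of $D_y$. Discard the pairs $(w,r)$ of the following four kinds.
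\begin{enumerate}
\item[(a)] $\dist(w,\partial D_{y_0})\le r\le\rho_0/2$.
\item[(b)] $\rho_0/2<r\le A'\rho_0$.
\item[(c)] $r>1/10$.
\item[(d)] $(w,10r)\in\mathcal R_A$.
\end{enumerate}
Each kind forms a Carleson set. For (b) and (c), each $w$ has only a bounded range of $\log r$. For (d), apply Lemma~\ref{lem:pack} with $\nu=\Hk|_\Sigma$. For (a), let $D_y$ meet $B(w_0,R)$ and put $s=\min(R,\rho(y))$. For $r\le s$, the points of $D_y\cap B(w_0,R)$ within $r$ of $\partial D_y$ have measure at most $Crs^{k-1}$. So $D_y$ contributes at most $Cs^k\le C\Hk(D_y\cap B(w_0,2R))$, and these terms sum to at most $CR^k$.

Consider a remaining pair. If $r<\dist(w,\partial D_{y_0})$, then $\Sigma$ coincides with a $k$-plane in $B(w,r)$.

Otherwise $A'\rho_0<r\le1/10$. Then $|x-w|\le r$ and $\eps\le\beta r$, and $(x,10r)$ is $A$-fine. Let $X$ be the union of planes given by Lemma~\ref{lem:flat} for this pair. A point of $X\cap B(w,r)$ is within $10\beta r$ of $Z'$, hence within $13\beta r$ of $\Sigma$.

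Conversely, let $D_y$ meet $B(w,r)$. By \eqref{eq:small}, $y\in Z\cap B(x,4r)$. Lemma~\ref{lem:flat} gives $\dist(y,Z')\le10\beta r$, and so $\rho(y)\le2\beta r$. A point of $Z'$ nearest to $y$ lies in $B(x,5r)$, so it is within $10\beta r$ of $X$. Thus all of $D_y$ is within $21\beta r$ of $X$.

Hence $\Sigma$ and $X$ are $21\beta r$-close in $B(w,r)$. Since $\beta$ is arbitrary, $\Sigma$ is uniformly rectifiable, with a constant depending only on $K,k,p,C_0,\gamma$.

Finally, Theorem~\ref{thm:DS}(2) with $R=3$ gives, for any $\gamma_2>0$, a bi-Lipschitz image $\Gamma$ with $\Hk(\Sigma\setminus\Gamma)\le\gamma_2$. Let $z\in Z'$ and take $y$ as in \eqref{eq:cover}. If $D_y$ meets $\Gamma$, then $\dist(z,\Gamma)\le4\eps$. By \eqref{eq:disc}, the remaining points of $Z'$ have $\mu_0$-measure at most
\[
\sum_{D_y\cap\Gamma=\emptyset}\mu(B(y,3\rho(y)))\le C\gamma_2 .
\]
Choose $\gamma_2$ so that this is at most $\gamma/2$. With \eqref{eq:besi}, this proves (ii) and completes the proof of Theorem~\ref{thm:general}. \qed

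\subsection{Proof of Proposition~\ref{prop:dich}}\label{sec:dich}

In this proof $C$ depends only on $K$ and $p$. It suffices to treat a finite subfamily of $\mathcal B$ taken from one grid, which we again call $\mathcal B$. For each $Q\in\mathcal B$ fix a bad ball $B_Q=B(x_Q,r_Q)$ with $Q=Q(B_Q)$. Then $0<\mu(B_Q)\le\mu(Q)\le\Lambda\mu(B_Q)$.

\emph{Layers.} Given $Q_0\in\mathcal B$, let $\mathcal G_0=\{Q_0\}$. Let $\mathcal G_{l+1}$ consist of the maximal cubes of $\mathcal B$ strictly contained in a cube of $\mathcal G_l$, and let $U_l$ be the union of $\mathcal G_l$. We will find $m=m(K,p,\Lambda,\delta,\tau)$ such that
\begin{equation}\label{eq:half}
\mu(U_m)\le\tfrac12\mu(Q_0)\qquad\text{for every }Q_0\in\mathcal B .
\end{equation}
Iterating \eqref{eq:half} gives $\sum_{Q\subset Q_0}\mu(Q)=\sum_l\mu(U_l)\le2m\mu(Q_0)$. The proposition then follows by summing over the maximal cubes of $\mathcal B$ contained in $U$.

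Let $\kappa\in(0,1)$ be small, to be fixed at the end, and let $p'=p/(p-1)$. Choose integers $N,H,J,T$ with
\[
2^{-N}\le\min(\kappa,\delta/24),\qquad 2H^{1-p'}\le\kappa,\qquad J\ge H^2/\kappa^2,\qquad T\ge\kappa^{-2},
\]
and put $m=NJT$. Suppose that \eqref{eq:half} fails for $Q_0$, and normalize $\mu(Q_0)=1$. All integrals below are over $Q_0$ with respect to $\mu$, unless a subset is indicated.

Choose finite partitions $\mathcal P_0=\{Q_0\},\mathcal P_1,\dots,\mathcal P_m$ of $Q_0$ into dyadic cubes, such that $\mathcal G_l\subset\mathcal P_l$ and each cube of $\mathcal P_{l+1}$ is strictly contained in a cube of $\mathcal P_l$. This is done by completing $\mathcal G_{l+1}$ with sufficiently small cubes. Let $s_l(y)$ be the side length of the cube of $\mathcal P_l$ containing $y$, so that $s_{l+1}\le s_l/2$. Let $\mathbb E_l$ be conditional expectation with respect to $\mathcal P_l$.

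\emph{An almost harmonic coordinate.} Consider the obstacle problems
\[
\mathcal C_l=\{u\in C^1(\R^K):\ |u(y)-e\cdot y|\le s_l(y)\text{ on }Q_0\},\qquad I_l=\inf_{u\in\mathcal C_l}\int|\nabla u|^p .
\]
The classes $\mathcal C_l$ decrease and contain $y\mapsto e\cdot y$. Hence $0\le I_0\le\dots\le I_m\le1$, and there are $l_0$ and $l_1=l_0+NJ\le m$ with $I_{l_1}-I_{l_0}\le\kappa^2$. Choose $u\in\mathcal C_{l_1}$ with $\int|\nabla u|^p\le I_{l_0}+2\kappa^2$ and $\int|\nabla u|^p\le2$. Put
\[
F=|\nabla u|^{p-2}\nabla u,\qquad\text{so that}\quad\int|F|^{p'}\le2 .
\]
If $w\in C^1(\R^K)$ and $|w|\le s_{l_0}/2$ on $Q_0$, then $u\pm\kappa w\in\mathcal C_{l_0}$. Since $p\ge2$, Taylor's formula gives
\[
I_{l_0}\le\int|\nabla u\pm\kappa\nabla w|^p\le\int|\nabla u|^p\pm p\kappa\int F\cdot\nabla w+C\kappa^2\int\big(|\nabla u|^p+|\nabla w|^p\big).
\]
Therefore
\begin{equation}\label{eq:harm}
\Big|\int F\cdot\nabla w\Big|\le C\kappa\Big(1+\int|\nabla w|^p\Big).
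\end{equation}

\emph{A layer on which $F$ is almost constant on average.} Write $F=F'+F''$ with $F'=F\mathbf 1\{|F|\le H\}$. Then $\int|F''|\le2H^{1-p'}\le\kappa$. The $J$ martingale differences $(\mathbb E_{l_0+(j+1)N}-\mathbb E_{l_0+jN})F'$ are orthogonal, and their squared $L^2$ norms sum to at most $H^2$. So there is $l$ with $l_0\le l\le l_1-N$ and
\[
\int|\mathbb E_{l+N}F-\mathbb E_lF|\le3\kappa .
\]
For $Q\in\mathcal G_l$ let $\sigma_Q$ be the $\mu$-average of $F$ over $Q$, and put
\[
\alpha_Q=\int_Q|\mathbb E_{l+N}F-\sigma_Q|+2^{-N}\int_Q|F| .
\]
Then $\sum_{Q\in\mathcal G_l}\alpha_Q\le C\kappa$.

Let $\Phi$ be a vector field with $|\Phi|\le1$ and Lipschitz constant at most $2/r_Q$. We have
\[
\int_Q(F-\sigma_Q)\cdot\Phi=\int_QF\cdot(\Phi-\mathbb E_{l+N}\Phi)+\int_Q(\mathbb E_{l+N}F-\sigma_Q)\cdot\Phi .
\]
The cubes of $\mathcal P_{l+N}$ inside $Q$ have diameter at most $C2^{-N}r_Q$. Hence
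\begin{equation}\label{eq:avg}
\Big|\int_Q(F-\sigma_Q)\cdot\Phi\Big|\le C\alpha_Q .
\end{equation}

\emph{Two test functions.} For $Q\in\mathcal G_l$ let
\[
\beta_Q=\sup\Big\{\Big|\int F\cdot\nabla\varphi\Big|:\ \varphi\text{ admissible for }B_Q\Big\}.
\]
A sum $w=\sum_Q\pm\varphi_Q$ of admissible functions has $|\nabla w|\le1$ and $|w|\le s_l/4\le s_{l_0}/4$. So \eqref{eq:harm} gives $\sum_Q\beta_Q\le C\kappa$.

Next take smooth cutoffs $0\le\chi_Q\le1$, equal to one on $B_Q$ and supported in the interior of $B(x_Q,2r_Q)$, with $|\nabla\chi_Q|\le2/r_Q$. Put
\[
\gamma_Q=\Big|\int\chi_Q\,F\cdot(e-\nabla u)\Big| .
\]
On $Q$ we have
\begin{equation}\label{eq:close}
|u(y)-e\cdot y|\le s_{l_1}(y)\le2^{-N}\ell(Q)\le24\cdot2^{-N}r_Q .
\end{equation}
Thus $w=\sum_Q\pm\chi_Q\,(e\cdot y-u)$ satisfies $|w|\le s_{l_0}/2$ and $|\nabla w|\le C+|\nabla u|$. The terms of $\int F\cdot\nabla w$ containing $\nabla\chi_Q$ contribute at most $C2^{-N}\int|F|$. With a suitable choice of signs, \eqref{eq:harm} gives $\sum_Q\gamma_Q\le C\kappa$.

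\emph{Conclusion.} We have $\sum_{Q\in\mathcal G_l}\mu(Q)\ge\mu(U_m)>1/2$, and
\[
\sum_{Q\in\mathcal G_l}\Big(\frac{\alpha_Q+\beta_Q+\gamma_Q}\kappa+\int_Q|F|\Big)\le C .
\]
So some $Q\in\mathcal G_l$ satisfies
\[
\alpha_Q+\beta_Q+\gamma_Q\le C\kappa\mu(Q),\qquad|\sigma_Q|\le C_*,
\]
where $C_*$ depends only on $K$ and $p$.

By \eqref{eq:close}, $|u(y)-e\cdot y|\le\delta r_Q$ on $B_Q$. Since $e$ is not $\delta$-soft in $B_Q$, the energy of $u$ there exceeds $\delta^p\mu(B_Q)$. Using $F\cdot\nabla u=|\nabla u|^p$, the definition of $\gamma_Q$, and \eqref{eq:avg} with $\Phi=\chi_Qe$, we obtain
\[
\frac{\delta^p}\Lambda\mu(Q)\le\int\chi_Q\,F\cdot\nabla u\le(\sigma_Q\cdot e)\int\chi_Q+C\kappa\mu(Q).
\]
For small $\kappa$ this gives $\sigma_Q\cdot e\ge\delta^p/(2\Lambda)$. The unit vector $\sigma=\sigma_Q/|\sigma_Q|$ therefore satisfies
\[
\sigma\cdot e\ge a:=\frac{\delta^p}{2\Lambda C_*},
\]
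and $a$ does not depend on $\tau$. For admissible $\varphi$, \eqref{eq:avg} with $\Phi=\nabla\varphi$ gives
\[
\Big|\int\sigma\cdot\nabla\varphi\Big|\le\frac{\beta_Q+C\alpha_Q}{|\sigma_Q|}\le C\kappa\,\Lambda^2\delta^{-p}\mu(B_Q).
\]
If $\kappa$ is small enough in terms of $K,p,\Lambda,\delta,\tau$, then $\sigma$ is $\tau$-invariant in $B_Q$. This contradicts the badness of $B_Q$ and proves \eqref{eq:half}. \qed

\section{Localization on random graphs}\label{sec:loc}

\subsection{Proof of Theorem~\ref{thm:random}}

The last assertion follows from Theorem~\ref{thm:FK}. We work on the event of Lemma~\ref{lem:count}. The implication (b)$\Rightarrow$(c) follows from that lemma and \eqref{eq:norm}.

\emph{(c)$\Rightarrow$(a).} Fix $f\in C^1(\R^K)$ and $r\in(0,1]$, and apply Lemma~\ref{lem:graph} to $v=f|_V$. We have $\eta\asymp\mu_n$ and
\[
\En(v)\le C\int\sup_{B(x,\eps)}|\nabla f|^2\,d\mu_n(x).
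\]
Letting $n\to\infty$ along the values in (c), the law of large numbers gives
\[
\int f^2d\mu\le Cr^2\int|\nabla f|^2d\mu+Cr^{-k}\mu(\{f\ne0\})\int f^2d\mu .
\]
If $\mu(\{f\ne0\})\le r^k/(2C)$, the last term can be absorbed. This is $(\mathrm{FK}_2)$.

\emph{(a)$\Rightarrow$(b).} This direction uses two classical tools: Nash's argument \cite{Nas58} and finite propagation speed \cite{CGT82}.

\emph{Step 1: a Nash inequality on the graph.} Let $(z_i)$ be a maximal $\eps/8$-separated subset of $M=\supp\mu$, and let $B_i=B(z_i,\eps/4)$. Choose nonnegative $\chi_i\in C^1_c(B_i)$ with $|\nabla\chi_i|\le C/\eps$ and $\sum_i\chi_i=1$ near $M$. Given $v:V\to\R$, let $v_i$ be its arithmetic mean over $V\cap B_i$, and put
\[
f=\sum_iv_i\chi_i,\qquad\Delta_i=\max_{j:\,B_j\cap B_i\ne\emptyset}|v_j-v_i| .
\]
The balls $B_i$ have bounded overlap, and each contains $\asymp n\eps^k$ vertices. If $B_i$ meets $B_j$, any two distinct vertices of $B_i\cup B_j$ are adjacent. Since $\vol V\asymp n^2\eps^k$, Jensen's inequality gives
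\[
\eps^k\sum_i\Delta_i^2+\sum_i\sum_{x\in V\cap B_i}(v(x)-v_i)^2\eta(x)\le C\eps^2\En(v).
\]
On $M\cap B_i$ we have $|f-v_i|\le\Delta_i$ and $|\nabla f|\le C\Delta_i/\eps$. It follows that
\[
\int|\nabla f|^2d\mu\le C\En(v),\qquad\int|f|\,d\mu\le C\|v\|_1,\qquad\|v\|_2^2\le C\int f^2d\mu+C\eps^2\En(v).
\]
With \eqref{eq:nash}, this yields
\begin{equation}\label{eq:gnash}
\|v\|_2^2\le C_3\big(r^2\En(v)+r^{-k}\|v\|_1^2\big)\qquad(\eps\le r\le1).
\end{equation}

\emph{Step 2: the diagonal.} Fix a vertex $x$ and let $v_t=e^{-tL/\eps^2}\Pi(\mathbf 1_x/\eta(x))$. The initial step $\Pi$ removes the atom caused by the holding time of the continuous-time walk. We have $v_t\ge0$, $\|v_t\|_1=1$ and $v_0\le C\eps^{-k}$. The function
\[
q(t)=\|v_t\|_2^2=\sum_j(1-\lambda_j)^2e^{-2t\lambda_j/\eps^2}\phi_j(x)^2
\]
is nonincreasing, with $q'=-2\En(v_t)$. Enlarge $C_3$ so that $q(0)\le2C_3\eps^{-k}$. As long as $q\ge2C_3$, we may take $r=(2C_3/q)^{1/k}$ in \eqref{eq:gnash}, which gives $q'\le-cq^{1+2/k}$. Hence $q(t)\le C(1+t^{-k/2})$ for all $t>0$.

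Put $r=2^{-\ell}$, $s=r/\eps\ge3$ and $b=k/2+1$. Then
\[
\sum_j\frac{(1-\lambda_j)^2}{(1+s^2\lambda_j)^b}\,\phi_j(x)^2=c_b\int_0^\infty t^{b-1}e^{-t}q(tr^2/2)\,dt\le Cr^{-k}.
\]
By the Cauchy--Schwarz inequality, for any function $h$ on $[0,2]$ and any $\theta_0>0$,
\begin{equation}\label{eq:mult}
|h(\lambda)|\le\theta_0\frac{(1-\lambda)^2}{(1+s^2\lambda)^b}\ \text{ for all }\lambda\quad\Longrightarrow\quad|h(L')(x,y)|\le\frac{C\theta_0}{nr^k}\ \text{ for all }x,y.
\end{equation}

\emph{Step 3: decay.} We have $\Psi_\ell=g_*(s^2L')$, where $g_*$ is $g_0$ or $g$. The function $g_*(s^2\lambda)$ vanishes for $\lambda\ge4/9$, so \eqref{eq:mult} applies to it with $\theta_0=C$. This proves \eqref{eq:loc} when $d:=d_{SP}(x,y)<2s$. If $d=\infty$, the entry is zero. So assume $2s\le d<\infty$, and put $m=d-2\ge d/2\ge s$.

Write $\lambda=1-\cos\theta$ and define
\[
G(\xi)=\frac{g_*\big(s^2(1-\cos(\xi/s))\big)}{\cos^2(\xi/s)}\qquad(|\xi|\le\pi s),
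\]
extended by zero. This function is even and supported in $|\xi|\le\pi\sqrt2$, and its derivatives are bounded uniformly in $s\ge3$. Fix an even smooth cutoff $\zeta$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Split $G=G_1+G_2$ by setting $\widehat G_1(\omega)=\zeta(s\omega/m)\widehat G(\omega)$.

Since $\widehat G$ is a Schwartz function uniformly in $s$, and $\widehat G_2$ vanishes for $|\omega|\le m/(2s)$,
\[
|G_2(\xi)|\le C_N(m/s)^{-N}(1+|\xi|)^{-2b}.
\]
Let $T_i(\theta)=\sum_{j\in\mathbb Z}G_i(s(\theta+2\pi j))$. For $|\theta|\le\pi$,
\[
g_*(s^2\lambda)=(1-\lambda)^2\,T_1(\theta)+(1-\lambda)^2\,T_2(\theta).
\]
By Poisson summation, $T_1$ is an even trigonometric polynomial of degree less than $m$. So the first term is a polynomial in $\lambda$ of degree less than $d$, and its $(x,y)$ entry at $L'$ is zero. For the second term,
\[
|T_2(\theta)|\le C_N(m/s)^{-N}(1+s|\theta|)^{-2b}\le C_N(d/s)^{-N}(1+s^2\lambda)^{-b}.
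\]
Since $d/s=2^\ell\eps\,d_{SP}(x,y)$, \eqref{eq:mult} gives \eqref{eq:loc}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The argument is the weighted Poincar\'e inequality for $A_1$ weights; compare \cite{DS90}. Take $\omega$ and $z$ from Theorem~\ref{thm:DS}(3). If $k=K$, take $\omega=1$ and let $z$ be the inclusion. The weight $\omega$ is doubling and has infinite mass.

The set $z^{-1}(M)$ is bounded. Otherwise, take points of it tending to infinity, and cubes of $\omega$-mass one centered at them. By doubling, these cubes leave every compact set, so infinitely many of them are disjoint. But their images lie in one ball, whose preimage has finite mass.

Choose a cube $I_0\supset z^{-1}(M)$, and let $\mu$ be the image of $\omega\mathbf 1_{I_0}$ under $z$. Its support is $z(I_0)\supset M$, and $\mu(B(y,r))\le Cr^k$. For small $r$, partition $I_0$ into the maximal dyadic subcubes $I$ with $\omega(I)\le r^k$. By doubling, $\omega(I)\ge cr^k$. Since $\diam z(I)\le Cr$, the measure $\mu$ also satisfies the lower regularity bound.

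The $A_1$ condition bounds the maximal function of $\omega$ by $C\omega$. Splitting the integral below at $|a-b|=(\omega(I)/\omega(b))^{1/k}$ therefore gives, for almost every $b\in I$,
\[
\int_I|a-b|^{1-k}\omega(a)\,da\le C\omega(I)^{1/k}\omega(b)^{1-1/k}.
\]
Let $f\in C^1(\R^{K+1})$ and $h=f\circ z$, and let $h_I$ be the Lebesgue mean of $h$ on $I$. We have
\[
|h(a)-h_I|\le C\int_I|\nabla h(b)|\,|a-b|^{1-k}\,db,\qquad|\nabla h|\le C(|\nabla f|\circ z)\,\omega^{1/k}.
\]
Consequently
\[
\int_I|h-h_I|\,\omega\le Cr\int_I(|\nabla f|\circ z)\,\omega .
\]
If $\mu(\{f\ne0\})\le cr^k/2$, then $h$ vanishes on at least half of the $\omega$-mass of each $I$. In that case $\int_I|h|\,\omega\le3\int_I|h-h_I|\,\omega$. Summing over $I$ gives $\int|f|\,d\mu\le Cr\int|\nabla f|\,d\mu$.

Normalizing $\mu$ and dilating its support to diameter one changes only the constants. We obtain a $k$-regular measure that satisfies $(\mathrm{FK}_1)$, and hence $(\mathrm{FK}_2)$ by Lemma~\ref{lem:nash}. \qed

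\end{document}
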